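\documentclass{article}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\En}{\mathscr E_n}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title{Moving Least Squares on Random Samples:\\ The Sharp Support Threshold and the Exact Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Moving Least Squares (MLS) of degree $k-1$ fits a polynomial to the data in a window of radius $sh_n$, where $h_n$ is the \textit{fill distance}. For i.i.d.\ samples, Tapiro Moshe, Aizenbud and Sober showed that the error in a derivative of order $m<k$ at one fixed point is $O(h_n^{k-m})$ with high probability. Under their assumptions on the domain and the density, we prove that this bound holds on the whole domain at once, together with global $C^k$ smoothness, if and only if $s>1$. The threshold is the same for every degree, dimension, domain and density, whereas quasi-uniform sets can require $s\ge 2k-1$. The uniform rate is attained by every function whose $k$th derivatives do not all vanish. For continuous densities on $C^1$ domains and convex polytopes, we identify the almost sure limit of the normalized uniform error through an entropy variational problem. At a typical point the earlier bound is not sharp: for $1\le m\le k$ the error is $o(h_n^{k-m})$, and under H\"older conditions it is asymptotically Gaussian, of size $h_n^{k-m}/\sqrt{\log n}$. Finally, a fixed taper of the weight gives the optimal pointwise rate $n^{-(k-m)/d}$.
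\end{abstract}

\section{Introduction}

Weighted polynomial fitting in a moving window is called Local Polynomial Regression in statistics and Moving Least Squares (MLS) in approximation theory. We study a regime that lies between the two subjects. The sites are random, the function values are exact, and the window is as small as the gaps in the sample allow.

In statistics, uniform consistency is proved for windows that hold many more than $\log n$ points; see Dony, Einmahl and Mason \cite{DEM}. All local Gram matrices are then close to their means. Windows with only order $\log n$ points behave differently. Deheuvels and Mason \cite{DM} and Varron \cite{Varron} showed that the local empirical distributions then fill out a whole set of limits, described by an entropy constraint. Such results are known as Erd\H os--R\'enyi laws. The fill distance $h_n$ lives at this scale. Its order was found by Reznikov and Saff \cite{RS}. Penrose \cite{Penrose} proved strong laws for it, and for multiple coverage, on smooth domains and polytopes.

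In approximation theory, Levin \cite{Levin}, Wendland \cite{Wendland} and Mirzaei \cite{Mirzaei} analyzed MLS of degree $k-1$ on quasi-uniform sets. On a domain with cone angle $\theta$, the estimates of \cite{Wendland,Mirzaei} use a window of radius $s$ times the fill distance, with
\[
s=\frac{32(1+\sin\theta)^2}{3\sin^2\theta}\,(k-1)^2\ \ge\ 42(k-1)^2 .
\]
Quasi-uniformity can be avoided by changing the method. Lipman \cite{Lipman} reweights the sites by Voronoi volumes. Krieg and Sonnleitner \cite{KS} and Krieg, Novak and Sonnleitner \cite{KNS} adapt the window to the local gaps, and obtain the optimal $L^q$ rates for recovering a function from random points.

The closest work is that of Tapiro Moshe, Aizenbud and Sober \cite{TAS}, who treat unmodified MLS on an i.i.d.\ sample. Their main result \cite[Theorem 2]{TAS} concerns the approximant $S_nf$, a differential operator $Q$ of order $m<k$, and one fixed point $\hat x$. It states that
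\begin{equation}\label{eq:TAS}
P\bigl(|QS_nf(\hat x)-Qf(\hat x)|\ge Kh_n^{k-m}\bigr)\le Cn^{-c}
\end{equation}
for some $K,C,c>0$. They also prove smoothness on one ball of radius comparable to $h_n$, and they suggest that a global statement would need a larger bandwidth and give a worse rate.

Our main result is that the global statement holds at the same rate for every $s>1$. Nothing better is possible, since for $s\le1$ some window is empty. For large $s$ a global bound follows from standard concentration and a union bound, and we claim no novelty there. For $s$ near $1$, however, some windows are almost empty and their Gram matrices are far from their means. Counting points does not suffice either, because the points might lie near the zero set of a polynomial. We show that such a configuration is nearly as improbable as an empty window, and we compare both probabilities with the expected uncovered volume. We then determine the exact constant in the uniform error and the true size of the pointwise error.

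\section{Preliminaries}

Fix integers $d,k\ge1$. Balls $B(x,r)$ are open, $B_r=B(0,r)$, $|E|$ is the volume of $E$, and $\omega=|B_1|$. Let $x_1,x_2,\dots$ be i.i.d.\ with a law $\PP$ that has a density $p$ and compact support $\Omega\subset\R^d$. We set $p=0$ off $\Omega$ and write
\[
X_n=\{x_1,\dots,x_n\},\qquad h_n=\max_{x\in\Omega}\dist(x,X_n),\qquad \ell_n=(\log n/n)^{1/d}.
\]
Estimates involving $n$ are asserted for all sufficiently large $n$. The following hypotheses are those of \cite{TAS}.

\begin{definition}
\textit{Assumption (A)} holds if $0<p_-\le p\le p_+<\infty$ on $\Omega$ and $\Omega$ satisfies an interior cone condition. The latter means that, for some $\bar r>0$ and $\theta\in(0,\pi/2)$, each $x\in\Omega$ admits a unit vector $\xi$ with $\{x+t:|t|\le\bar r,\ t\cdot\xi\ge|t|\cos\theta\}\subset\Omega$. If this cone has volume $\vartheta\omega\bar r^d$, we put
\[
a=\vartheta\omega p_-,\qquad c_0=\vartheta p_-|\Omega| .
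\]
\end{definition}

Let $\Pi$ be the space of polynomials of degree at most $k-1$, and let $v(t)=(t^\alpha)_{|\alpha|<k}$ be its monomial basis. The norm $\|\pi\|$ of a polynomial is the Euclidean norm of its coefficients. Fix a weight $\Phi\in C^k(\R^d)$ with \textit{support radius} $s>0$, by which we mean that $\Phi>0$ on $B_s$ and $\Phi=0$ elsewhere. The MLS approximant of $f\in C^k(\R^d)$ is
\[
S_nf(x)=\pi_x(x),\qquad
\pi_x=\operatorname*{argmin}_{\pi\in\Pi}\sum_{i=1}^n\bigl(\pi(x_i)-f(x_i)\bigr)^2\,\Phi\Bigl(\frac{x_i-x}{h_n}\Bigr).
\]
It is \textit{defined} at $x$ when the minimizer is unique.

Let $Q=\sum_{|\alpha|\le m}q_\alpha\partial^\alpha$ have constant coefficients, order $0\le m\le k$, and principal part $Q_m\ne0$. We study
\[
e_n(x)=QS_nf(x)-Qf(x),
\]
with $|e_n(x)|=\infty$ where $S_nf$ is undefined. Note that $Q$ acts on the function $S_nf$ itself. We also write
\[
|f|_{C^k(E)}=\max_{|\alpha|=k}\sup_E|\partial^\alpha f|,\qquad
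f_y(t)=\sum_{|\alpha|=k}\partial^\alpha f(y)\,\frac{t^\alpha}{\alpha!}.
\]

The sample near $x$ is described by the measures
\[
\nu_{n,x,h}=\frac1{nh^d}\sum_{i=1}^n\delta_{(x_i-x)/h},\qquad \nu_{n,x}=\nu_{n,x,h_n}.
\]
MLS makes sense for any locally finite measure $\nu$. We write $\nu(\varphi)=\int\varphi\,d\nu$ and define
\begin{equation}\label{eq:Snu}
G_\nu(u)=\int\Phi(t-u)v(t)v(t)^\top d\nu(t),\qquad
S_\nu F(u)=v(u)^\top G_\nu(u)^{-1}\!\int\Phi(t-u)v(t)F(t)\,d\nu(t).
\end{equation}
If $G_\nu:=G_\nu(0)$ is invertible, then $S_\nu F$ is $C^k$ near $0$, and we put
\[
\Delta(\nu,F)=Q_m(S_\nu F-F)(0).
\]
This quantity is linear in $F$ and is unchanged when $\nu$ is multiplied by a positive constant. For a polynomial $F$ of degree at most $k$, it is a rational function of the finite vector
\[
M(\nu)=\Bigl(\int t^\gamma\,\partial^\alpha\Phi(t)\,d\nu(t)\Bigr)_{|\gamma|\le2k-1,\ |\alpha|\le k},
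\]
and its denominator is a power of $\det G_\nu$. The integrands in $M$ are continuous and vanish outside $B_s$.

\section{Main Results}

Under (A) alone we have no formula for the constant in $h_n\asymp\ell_n$. Nevertheless, $h_n$ has a deterministic equivalent. The expected volume left uncovered by balls of radius $r$ around the sample is
\[
V_n(r)=\int_\Omega\bigl(1-\PP(B(x,r))\bigr)^n\,dx .
\]
Let $r_n$ be the least solution of $V_n(r)=|\Omega|/n$.

\begin{theorem}\label{thm:fill}
Assume (A). Then $r_n\asymp\ell_n$, and $h_n/r_n\to1$ almost surely. For each $\sigma>1$ there is $c>0$ such that
\[
P(h_n\ge\sigma r_n)\le n^{-c_0(\sigma^d-1)+o(1)},\qquad P(h_n<r_n/\sigma)\le e^{-n^c}.
\]
\end{theorem}

The proof is in Section \ref{sec:sample}. The next theorem is our main result.

\begin{theorem}[Global estimate and sharp threshold]\label{thm:main}
Assume (A). If $s\le1$, then for every sample $S_nf$ is undefined at some point of $\Omega$. If $s>1$, the following hold.
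\begin{enumerate}
\item[(i)] Let $0<c<c_0(s^d-1)$. There are a constant $K$ and events $\En$ with $P(\En)\ge1-n^{-c}$, which almost surely occur for all large $n$, with the following property. On $\En$, for every $f\in C^k(\R^d)$, the function $S_nf$ is defined and $C^k$ on a neighborhood of $\Omega$, and
\begin{equation}\label{eq:main}
|\partial^\alpha S_nf(x)-\partial^\alpha f(x)|\le K\,|f|_{C^k(B(x,sh_n))}\,h_n^{k-|\alpha|}
\end{equation}
for all $x\in\Omega$ and all $|\alpha|\le k$.
\item[(ii)] If $f_y\ne0$ for some $y\in\Omega$, then for each $Q$, almost surely,
\[
0<\liminf_{n\to\infty}\frac{\sup_\Omega|e_n|}{h_n^{k-m}}\le\limsup_{n\to\infty}\frac{\sup_\Omega|e_n|}{h_n^{k-m}}<\infty .
\]
\end{enumerate}
\end{theorem}

The proof is in Section \ref{sec:main}. Randomness is essential here: Appendix \ref{app:det} gives quasi-uniform counterexamples for every $s<2k-1$.

With more regularity, the two limits in (ii) agree and can be identified.

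\begin{definition}
We call $\Omega$ \textit{regular} in either of two cases.
\begin{enumerate}
\item It is the closure of a bounded $C^1$ domain. Its \textit{faces} are then $\Omega$ and $\partial\Omega$. We put $T_\Omega(y)=\R^d$, and $T_{\partial\Omega}(y)$ is the closed tangent half-space at $y$, translated to the origin.
\item It is a $d$-dimensional convex polytope. Its \textit{faces} are then its nonempty closed faces $\Gamma$, including $\Omega$. For all $y\in\Gamma$, $T_\Gamma(y)$ is the tangent cone of $\Omega$ at the relative interior points of $\Gamma$.
\end{enumerate}
A \textit{local model} is a triple $(\Gamma,y,D)$ in which $\Gamma$ is a face, $y\in\Gamma$, and $D=T_\Gamma(y)-z$ for some $z\in T_\Gamma(y)$. We put $\beta_\Gamma=\dim\Gamma/d$.
\end{definition}

A \textit{profile} on a measurable set $D$ is a measurable $g\ge0$ that vanishes outside $D\cap B_s$. Its entropy is
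\[
H_D(g)=\int_{D\cap B_s}I(g(t))\,dt,\qquad I(u)=u\log u-u+1,\quad I(0)=1 .
\]

\begin{theorem}[Exact uniform error]\label{thm:exact}
Let $\Omega$ be regular, let $p$ be continuous and positive on $\Omega$, and let $s>1$. Put
\[
\kappa=\max_\Gamma\max_{y\in\Gamma}\frac{\beta_\Gamma}{p(y)\,|T_\Gamma(y)\cap B_1|}.
\]
Then, for each $f$ and $Q$, almost surely,
\begin{equation}\label{eq:exact}
\lim_{n\to\infty}\frac{\sup_\Omega|e_n|}{h_n^{k-m}}
=\sup\bigl\{|\Delta(g\,dt,f_y)|:\ \kappa\,p(y)H_D(g)\le\beta_\Gamma\bigr\},
\end{equation}
where the supremum is over all local models $(\Gamma,y,D)$ and all profiles $g$ on $D$.
\end{theorem}

The proof is in Section \ref{sec:exact}. The constant $\kappa$ is the limit of $nh_n^d/\log n$ found by Penrose \cite[Theorems 4.1 and 4.2]{Penrose} for $C^2$ domains and polytopes.

The formula also explains the threshold. Since $D\supset T_\Gamma(y)$, the zero profile violates the constraint in \eqref{eq:exact} as soon as $s>1$. Every other profile has an invertible Gram matrix, because a nonzero polynomial vanishes only on a null set.

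The uniform error is produced by rare windows. To describe a typical window, let $F$ be a homogeneous polynomial of degree $k$. Let $R$ be $F$ minus its orthogonal projection onto $\Pi$ in $L^2(\Phi\,dt)$. Let $W=\Phi\,v(0)^\top G_{dt}^{-1}v$ be the equivalent kernel of local polynomial regression (see \cite{RW}). Define
\[
\chi_F=(-1)^mQ_m(WR),\qquad
b_F=\begin{cases}-q_0R(0),&m=0,\\ 0,&m\ge1.\end{cases}
\]

\begin{theorem}[Pointwise error]\label{thm:point}
Let $s>0$ be arbitrary, let $\hat x\in\Omega$, and put $F=f_{\hat x}$.
\begin{enumerate}
\item[(i)] Suppose only that $\hat x$ is a Lebesgue point of $p$ with $p(\hat x)>0$; Assumption (A) is not needed. For every $\eps>0$ there is $c>0$ such that
\[
P\bigl(|h_n^{m-k}e_n(\hat x)-b_F|>\eps\bigr)\le n^{-c}.
\]
\item[(ii)] Assume (A). Let $\hat x$ be an interior point at which $p$ and the $k$th derivatives of $f$ are H\"older continuous. Then
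\[
\sqrt{nh_n^d}\,\bigl(h_n^{m-k}e_n(\hat x)-b_F\bigr)\ \xrightarrow{\ \mathrm{law}\ }\ \mathcal N\Bigl(0,\ \frac1{p(\hat x)}\int\chi_F^2\,dt\Bigr).
\]
The variance is positive whenever $F\ne0$.
\end{enumerate}
\end{theorem}

The proof is in Section \ref{sec:point}. For $m\ge1$, part (i) says that \eqref{eq:TAS} holds with \emph{every} $K>0$, at $\PP$-almost every point, for any compactly supported density. Part (ii) gives the true order $h_n^{k-m}/\sqrt{\log n}$. Both parts include $m=k$, although the fitted polynomials have degree only $k-1$.

\begin{coro}
Assume (A), $s>1$, $1\le m\le k$ and $1\le q<\infty$. Then $h_n^{m-k}\|e_n\|_{L^q(\Omega)}\to0$ in probability. In particular, the $k$th derivatives of $S_nf$ converge in probability to those of $f$ in $L^q(\Omega)$.
\end{coro}

\begin{proof}
By Theorem \ref{thm:main}, $\mathbf 1_{\En}|h_n^{m-k}e_n(x)|^q$ is uniformly bounded. By Theorem \ref{thm:point}(i), it tends to $0$ in probability for almost every $x\in\Omega$. Take expectations and integrate over $x$.
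\end{proof}

Lastly, the logarithm hidden in $h_n$ can be removed from the pointwise bound without changing the windows. Let $\widetilde S_n$ denote MLS with the weights
\[
\Phi\Bigl(\frac{x_i-x}{h_n}\Bigr)\bigl(1+n^{2/d}|x_i-x|^2\bigr)^{-k-d}.
\]

\begin{theorem}[Removing the logarithm]\label{thm:taper}
Assume (A) and $s>1$. On $\En$, the function $\widetilde S_nf$ is defined and $C^k$ near $\Omega$. For $1\le q<\infty$ and $|\alpha|\le k$,
\[
\sup_{x\in\Omega}\ \E\Bigl[\mathbf 1_{\En}\sup_{|f|_{C^k(\R^d)}\le1}|\partial^\alpha\widetilde S_nf(x)-\partial^\alpha f(x)|^q\Bigr]^{1/q}\le C_q\,n^{-(k-|\alpha|)/d}.
\]
\end{theorem}

The proof is in Section \ref{sec:taper}. For $\alpha=0$ this rate was obtained in \cite{KNS} with locally adapted cones. Here it holds for all derivatives of one smooth function built from a translation-invariant weight.

The usual bump argument shows that no method has a better rate. The ball $B(x,n^{-1/d})$ is empty with probability bounded below. In that case the functions $\pm n^{-k/d}\psi(n^{1/d}(\cdot-x))$, with $\psi\in C_c^\infty(B_1)$ and $\partial^\alpha\psi(0)\ne0$, give the same data.

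\section{The sample at the scale of the fill distance}\label{sec:sample}

This section proves Theorem \ref{thm:fill} and shows that the local measures are insensitive to small perturbations. For almost sure statements we use the subsequence $n_j=\lceil e^{\sqrt j}\rceil$. It satisfies $n_{j+1}/n_j\to1$, and $\sum_jn_j^{-c}<\infty$ for every $c>0$. We also use, for bounded measurable $\varphi$,
\begin{equation}\label{eq:laplace}
\E\exp\sum_{i=1}^n\varphi(x_i)=\Bigl(1+\int(e^\varphi-1)\,d\PP\Bigr)^n\le\exp\Bigl(n\int(e^\varphi-1)\,d\PP\Bigr).
\end{equation}
The first lemma does not require (A).

\begin{lemma}\label{lem:holes}
The probability that each of the disjoint Borel sets $E_1,\dots,E_J$ meets $X_n$ is at most $\exp(-\sum_j(1-\PP(E_j))^n)$. Moreover, if $0<\omega r^d\le|\Omega|$, then
\[
P(h_n<r)\le\exp\bigl(-(2r)^{-d}V_n(r)\bigr),\qquad V_n(r)\ge|\Omega|\bigl(1-\omega r^d/|\Omega|\bigr)^n .
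\]
\end{lemma}

\begin{proof}
Multinomial counts $N_j$ are negatively associated \cite{JP}, so $P(N_j\ge1\text{ for all }j)\le\prod_jP(N_j\ge1)$. This gives the first claim.

By averaging over translations, some translate $Z$ of $2r\mathbb Z^d$ satisfies
\[
\sum_{y\in Z\cap\Omega}\bigl(1-\PP(B(y,r))\bigr)^n\ge(2r)^{-d}V_n(r).
\]
These balls are disjoint, and all of them meet $X_n$ if $h_n<r$. This gives the second claim. The third follows from Jensen's inequality and $\int_\Omega\PP(B(x,r))\,dx\le\omega r^d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fill}]
Let $x\in\Omega$ and $0\le r\le r'\le\bar r$. The cone at $x$ shows that $\PP(B(x,r'))-\PP(B(x,r))\ge a(r'^d-r^d)$. Since $1-u-w\le(1-u)e^{-w}$ for $u\in[0,1]$ and $w\ge0$, we get
\begin{equation}\label{eq:annulus}
V_n(r')\le V_n(r)\,e^{-an(r'^d-r^d)} .
\end{equation}
The case $r=0$ and Lemma \ref{lem:holes} give
\begin{equation}\label{eq:rn}
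(c_0-o(1))\log n\le a\,nr_n^d\le\log n .
\end{equation}
Hence $r_n\asymp\ell_n$. For $\sigma>1$, \eqref{eq:annulus} now yields
\begin{equation}\label{eq:V}
V_n(\sigma r_n)\le n^{-1-c_0(\sigma^d-1)+o(1)},\qquad
V_n(r_n/\sigma)\ge n^{-1+c_0(1-\sigma^{-d})-o(1)} .
\end{equation}
The second inequality and Lemma \ref{lem:holes} give the lower tail bound.

Suppose $h_n\ge\sigma r_n$, and let $1<\sigma'<\sigma$. Some ball $B(x,\sigma r_n)$ with $x\in\Omega$ is empty. Then $B(y,\sigma'r_n)$ is empty for all $y\in\Omega\cap B(x,(\sigma-\sigma')r_n)$. By the cone condition, this set has volume greater than $1/n$. Markov's inequality gives $P(h_n\ge\sigma r_n)\le nV_n(\sigma'r_n)$. Apply \eqref{eq:V} and let $\sigma'\uparrow\sigma$.

By Borel--Cantelli, $h_{n_j}/r_{n_j}\to1$ almost surely. If $n'/n\to1$ and $r=O(\ell_n)$, then $V_{n'}(r)=V_n(r)n^{o(1)}$, because $\PP(B(x,r))=O(\log n/n)$ uniformly in $x$. Thus \eqref{eq:V} implies $r_{n'}/r_n\to1$. Since $h_n$ is nonincreasing, the whole sequence $h_n/r_n$ tends to $1$.
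\end{proof}

\begin{lemma}\label{lem:count}
Assume (A).
\begin{enumerate}
\item[(a)] For $L,A>0$ there is $\Lambda$ such that, with probability at least $1-n^{-A}$, no ball of radius $L\ell_n$ contains more than $\Lambda\log n$ points of $X_n$.
\item[(b)] Almost surely the following holds. Let $n\to\infty$ along any subsequence. Let $n',h,h',y,y'$ depend on $n$ and on the sample, with
\[
n'/n\to1,\qquad h\asymp\ell_n,\qquad h'/h\to1,\qquad |y-y'|=o(\ell_n).
\]
Then the measures $\nu_{n,y,h}$ are bounded on each bounded set, and $\nu_{n,y,h}(\varphi)-\nu_{n',y',h'}(\varphi)\to0$ for all $\varphi\in C_c(\R^d)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every ball of radius $L\ell_n$ that meets $\Omega$ lies in one of at most $n$ fixed balls of radius $2L\ell_n$. Each of these has probability at most $C\log n/n$. Consider a fixed set of at most $\delta n$ indices. By Chernoff's bound, the probability that one of the fixed balls contains $\Lambda\log n$ or more of the corresponding points is at most
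\[
n\,(eC\delta/\Lambda)^{\Lambda\log n}.
\]
Taking $\delta=1$ and $\Lambda$ large gives (a). Borel--Cantelli then gives the boundedness in (b).

For $\Lambda=\eps$, the bound is summable if $\delta=\delta(\eps,L)$ is small. Apply it to the indices with $|i-n|\le\delta n/3$, for all integers $L$ and rational $\eps>0$. It follows that, almost surely, replacing $n$ by $n'$ changes $\nu_{n,y,h}(\varphi)$ by $o(1)$. Replacing $(y,h)$ by $(y',h')$ changes each of the $O(\log n)$ relevant terms $\varphi((x_i-y)/h)$ by a uniform $o(1)$. Since $nh^d\asymp\log n$, this proves (b).
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

We first bound all Gram matrices from below at once. A deterministic lemma then converts this bound into an error estimate. Two auxiliary lemmas needed for part (ii) close the section.

\begin{lemma}\label{lem:gram}
Assume (A), $s>1$ and $0<c<c_0(s^d-1)$. There are $\tau,\Lambda>0$ such that the event
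\[
\En=\bigl\{r_n/s\le h_n\le sr_n,\ \text{ and }\ \lambda_{\min}(G_{\nu_{n,x}})\ge\tau,\ \ \nu_{n,x}(B_s)\le\Lambda\ \text{ for all }x\in\Omega\bigr\}
\]
has probability at least $1-n^{-c}$. Almost surely it occurs for all large $n$.
\end{lemma}

\begin{proof}
Choose $\sigma\in(1,s)$ and $\eta,\eps>0$ with
\[
c+3\eta<c_0(\sigma^d-1),\qquad s':=(\sigma+\eps)(1+\eps)<s .
\]
By Theorem \ref{thm:fill} and Lemma \ref{lem:count}(a), there is $C$ such that
\begin{equation}\label{eq:good}
\frac{r_n}{1+\eps}\le h_n\le sr_n,\qquad \sup_x\#\bigl(X_n\cap B(x,s^2r_n)\bigr)\le C\log n .
\end{equation}
These bounds hold with probability $1-o(n^{-c})$, and almost surely for all large $n$. They give $\nu_{n,x}(B_s)\le\Lambda$.

\emph{One window and one polynomial.} A nonzero polynomial vanishes only on a null set. By Dini's theorem on the unit sphere of $\Pi$, there is therefore $\zeta>0$ with
\[
\frac{2p_+}{a}\int_{B_\sigma}e^{-\zeta\pi(t)^2}dt\le\eta\qquad\text{whenever }\|\pi\|=1 .
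\]
For $y\in\Omega$ put
\[
U(y,\pi)=\sum_{i\le n:\ x_i\in B(y,\sigma r_n)}\pi\Bigl(\frac{x_i-y}{r_n}\Bigr)^2,\qquad
u_y=\PP(B(y,\sigma r_n))\le\tfrac12 .
\]
For $\|\pi\|=1$, independence and \eqref{eq:rn} give
\[
\E e^{-\zeta U(y,\pi)}\le\bigl(1-u_y+\tfrac12\eta ar_n^d\bigr)^n\le(1-u_y)^ne^{\eta anr_n^d}\le n^\eta(1-u_y)^n .
\]
Consequently
\begin{equation}\label{eq:key}
P\bigl(U(y,\pi)\le(\eta/\zeta)\log n\bigr)\le n^{2\eta}(1-u_y)^n .
\end{equation}
Up to the factor $n^{2\eta}$, this is the probability that the ball is empty.

\emph{All windows and all polynomials.} Take a $(1/\log n)$-net of the unit sphere of $\Pi$ with $n^{o(1)}$ elements. Call $y\in\Omega$ \emph{poor} if the event in \eqref{eq:key} occurs for some $\pi$ in the net. By \eqref{eq:V}, the expected volume of the set of poor points is at most
\[
n^{2\eta+o(1)}V_n(\sigma r_n)\le n^{-1-c-\eta+o(1)} .
\]
So this volume is less than $1/n$ with probability $1-o(n^{-c})$. Assume this and \eqref{eq:good}.

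Let $x\in\Omega$. Since $|\Omega\cap B(x,\eps r_n)|>1/n$, there is a point $y\in\Omega\cap B(x,\eps r_n)$ that is not poor. By \eqref{eq:good}, $U(y,\cdot)$ has Lipschitz constant $O(\log n)$ on the unit sphere. Passing from the net to the sphere thus costs $O(1)$, and
\[
U(y,\pi)\ge\frac{\eta}{2\zeta}\,\|\pi\|^2\log n\qquad\text{for all }\pi\in\Pi .
\]
Given $\pi$, put $\tilde\pi(t)=\pi((y-x+r_nt)/h_n)$. This affine substitution and its inverse have bounded coefficients, so $\|\tilde\pi\|\asymp\|\pi\|$. Also $B(y,\sigma r_n)\subset B(x,s'h_n)$. Hence
\[
\int\Phi\,\pi^2\,d\nu_{n,x}\ge\Bigl(\min_{|t|\le s'}\Phi(t)\Bigr)\frac{U(y,\tilde\pi)}{nh_n^d}\ge2\tau\|\pi\|^2
\]
for a constant $\tau>0$. This proves the probability bound, even with $2\tau$ in place of $\tau$.

By Borel--Cantelli, the bound $2\tau$ almost surely holds at $n_j$ for all large $j$. For $n_j\le n<n_{j+1}$ we have $h_n/h_{n_j}\to1$. Lemma \ref{lem:count}(b) then gives $\sup_{x}\|G_{\nu_{n,x}}-G_{\nu_{n_j,x}}\|\to0$. Thus the bound $\tau$ holds for all large $n$.
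\end{proof}

\begin{lemma}\label{lem:reduce}
Let $s>0$, $h_n\le1$ and $\nu=\nu_{n,x}$. Suppose that $\lambda_{\min}(G_\nu)\ge\tau$ and $\nu(B_s)\le\Lambda$. Then $S_nf$ is defined and $C^k$ near $x$, estimate \eqref{eq:main} holds at $x$, and
\[
|h_n^{m-k}e_n(x)-\Delta(\nu,f_x)|\le C\sup_{y\in B(x,sh_n)}\bigl(h_n\|f_y\|+\|f_y-f_x\|\bigr).
\]
Here $K$ depends only on $d,k,\Phi,\tau,\Lambda$, and $C$ depends also on $Q$.
\end{lemma}

\begin{proof}
Let $\mathcal T$ be the Taylor polynomial of $f$ at $x$ of degree $k-1$, and put $F(t)=h_n^{-k}(f-\mathcal T)(x+h_nt)$. Least squares reproduces $\Pi$. Hence, for $u$ near $0$,
\begin{equation}\label{eq:scale}
(S_nf-f)(x+h_nu)=h_n^k\,(S_\nu F-F)(u).
\end{equation}
In \eqref{eq:Snu}, the derivatives at $0$ of $G_\nu(u)$ up to order $k$ are bounded by $C\Lambda$. Those of the second integral are bounded by $C\Lambda\sup_{B_s}|F|$. Repeated use of $\partial G^{-1}=-G^{-1}(\partial G)G^{-1}$, as in \cite{Mirzaei}, gives
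\[
|\partial^\alpha S_\nu F(0)|\le C\sup_{B_s}|F|,\qquad|\alpha|\le k .
\]
This inequality holds for every continuous function in place of $F$. By Taylor's theorem,
\[
\sup_{B_s}|F|\le C|f|_{C^k(B(x,sh_n))},\qquad
\sup_{B_s}|F-f_x|\le C\sup_{y\in B(x,sh_n)}\|f_y-f_x\| .
\]
Moreover, $F$ and $f_x$ have the same derivatives at $0$ up to order $k$. Differentiating \eqref{eq:scale} proves \eqref{eq:main}, and proves the last claim for $Q_m$. The lower order terms of $Q$ are bounded by \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $s\le1$, all weights vanish at a point $x\in\Omega$ with $\dist(x,X_n)=h_n$. Now let $s>1$. Lemmas \ref{lem:gram} and \ref{lem:reduce} give (i) and the upper bound in (ii). They also give
\begin{equation}\label{eq:unif}
\sup_{x\in\Omega}|h_n^{m-k}e_n(x)-\Delta(\nu_{n,x},f_x)|\to0\qquad\text{almost surely.}
\end{equation}

It remains to prove the lower bound. By the cone condition, the interior of $\Omega$ is dense in $\Omega$. We may therefore choose an interior Lebesgue point $y$ of $p$ with $F:=f_y\ne0$. The ball $B(y,1/\log n)$ contains $J_n\asymp(r_n\log n)^{-d}=n^{1-o(1)}$ disjoint balls $B(x,sr_n)$. The average over their centers of $\int_{B_s}|p(x+r_nt)-p(y)|\,dt$ is at most
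\[
J_n^{-1}r_n^{-d}\int_{B(y,1/\log n)}|p-p(y)|\ \longrightarrow\ 0 .
\]
Let $Y_n$ consist of the half of the centers with the smallest integrals. By Markov's inequality, these integrals tend to $0$ uniformly on $Y_n$.

Take $g=\mathbf 1_{B_s}+\eps\chi_F$ with $\eps>0$ small. Then $H_{\R^d}(g)=O(\eps^2)$, and Lemma \ref{lem:linear} below gives
\[
\Delta(g\,dt,F)=b_F+\eps\int\chi_F^2\,dt+O(\eps^2)\ne0 .
\]
Lemma \ref{lem:realize} below applies with $D=\R^d$ and $\beta=1$. Almost surely it provides $y_n\in Y_n$ with $M(\nu_{n,y_n})\to p(y)M(g\,dt)$. By \eqref{eq:unif}, $h_n^{m-k}e_n(y_n)\to\Delta(g\,dt,F)\ne0$.
\end{proof}

The first auxiliary lemma linearizes the error around Lebesgue measure.

\begin{lemma}\label{lem:linear}
Let $F$ be a homogeneous polynomial of degree $k$. Then $\int\chi_F\,dt=0$, and $\chi_F\not\equiv0$ if $F\ne0$. As $M(\nu)\to M(dt)$,
\[
\Delta(\nu,F)=b_F+\nu(\chi_F)+O\bigl(|M(\nu)-M(dt)|^2\bigr).
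\]
\end{lemma}

\begin{proof}
For each $u$, the polynomial $F-R(\cdot-u)$ lies in $\Pi$ and is reproduced. Working in the basis $v(\cdot-u)$, we get
\[
(S_\nu F-F)(u)=-R(0)+v(0)^\top A(u)^{-1}w(u),
\]
where
\[
A(u)=\int(\Phi vv^\top)(t-u)\,d\nu(t),\qquad w(u)=\int(\Phi vR)(t-u)\,d\nu(t).
\]
For $\nu=dt$ we have $A\equiv G_{dt}$ and, by orthogonality, $w\equiv0$. In general, the derivatives at $0$ of $A-G_{dt}$ and of $w$, of orders $0$ to $k$, are linear in $M(\nu)-M(dt)$. Replacing $A(u)^{-1}$ by $G_{dt}^{-1}$ therefore changes $\Delta$ by $O(|M(\nu)-M(dt)|^2)$. What remains is
\[
-R(0)+\int(WR)(t-u)\,d\nu(t).
\]
Applying $Q_m$ at $u=0$ gives $b_F+\nu(\chi_F)$. For $\nu=dt$ the last integral vanishes identically, so $\int\chi_F\,dt=0$.

If $F\ne0$, then $WR$ is $\Phi$ times a nonzero polynomial. Its Fourier transform is therefore nonzero on an open set. The Fourier transform of $\chi_F$ is that of $WR$ times a nonzero polynomial, so $\chi_F\not\equiv0$.
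\end{proof}

The second shows that every profile of small enough entropy appears somewhere in the sample. It adapts the Poissonization argument used for Erd\H os--R\'enyi laws \cite{DM,Varron}.

\begin{lemma}\label{lem:realize}
Assume (A). Let $\beta,p_*>0$, and let $D$ be measurable with $|D\cap B_s|>0$. Let $Y_n\subset\Omega$ be deterministic sets of at least $n^{\beta-o(1)}$ points, at mutual distances at least $2sr_n$, such that
\[
\max_{x\in Y_n}\int_{B_s}|p(x+r_nt)-p_*\mathbf 1_D(t)|\,dt\to0 .
\]
Put $\bar\kappa=\limsup nr_n^d/\log n$. If $g$ is a profile on $D$ with $\bar\kappa p_*H_D(g)<\beta$, then almost surely
\[
\min_{x\in Y_n}|M(\nu_{n,x})-p_*M(g\,dt)|\to0 .
\]
\end{lemma}

\begin{proof}
Since $H_D(g)<\infty$, the profile $g$ is integrable. Fix $\eps>0$. Up to a null set, partition $D\cap B_s$ into sets $C_1,\dots,C_J$ of positive volume on which the integrands of $M$ oscillate by at most $\eps$. Let $C_0$ be the rest of $B_s$, and let $g_j$ be the mean of $g$ on $C_j$ for $j\ge1$.

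Let $N_n$ be Poisson with mean $n$ and independent of the sample. Then $x_1,\dots,x_{N_n}$ is a Poisson process with intensity $np$. Put $w_n=p_*nr_n^d\asymp\log n$. Call $x\in Y_n$ \emph{good} if this process has no point in $x+r_nC_0$ and has exactly $\lfloor w_n|C_j|g_j\rfloor$ points in $x+r_nC_j$ for each $j\ge1$.

These counts are independent Poisson variables. Uniformly in $x\in Y_n$, their means are $o(w_n)$ for $j=0$ and $w_n(|C_j|+o(1))$ for $j\ge1$. By Stirling's formula and Jensen's inequality,
\[
P(x\text{ is good})=\exp\Bigl(-w_n\sum_{j\ge1}|C_j|I(g_j)+o(w_n)\Bigr)\ge n^{-\bar\kappa p_*H_D(g)-o(1)} .
\]
Different points of $Y_n$ have disjoint windows, so they are good independently. The probability that none is good is at most $e^{-n^c}$ for some $c>0$. Almost surely, then, a good $x$ exists for all large $n$, and also $N_n/n\to1$.

At a good $x$, each coordinate of $M(\nu_{N_n,x,r_n})$ is within $\eps p_*\int g+o(1)$ of that of $p_*M(g\,dt)$. By Theorem \ref{thm:fill} and Lemma \ref{lem:count}(b), the same holds for $M(\nu_{n,x})$. Let $\eps\to0$ along a sequence.
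\end{proof}

\section{Proof of Theorem \ref{thm:exact}}\label{sec:exact}

The hypotheses of the theorem imply (A). Fix $\lambda>0$ and a deterministic sequence $\rho_n$ with $n\rho_n^d/\log n\to\lambda$. We say that a sequence $y_n\in\Omega$ has \textit{type} $(\Gamma,y,D)$ if
\[
y_n\to y,\qquad \dist(y_n,\Gamma)=O(\ell_n),\qquad p(y_n+\rho_n\,\cdot)\to p(y)\mathbf 1_D\ \text{ in }L^1_{\rm loc}.
\]
Here $n$ may run through a subsequence. We use two geometric facts, proved in Appendix \ref{app:geom}.
\begin{enumerate}
\item[(G1)] Every sequence in $\Omega$ has a subsequence whose type is a local model.
\item[(G2)] For every local model and every $L>0$, there are nonempty sets $Y_n\subset\Omega$ of $n^{\beta_\Gamma-o(1)}$ points, at mutual distances at least $L\rho_n$, such that every sequence $y_n\in Y_n$ has that type.
\end{enumerate}
The next lemma is the converse of Lemma \ref{lem:realize}.

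\begin{lemma}\label{lem:entropy}
Almost surely, for every sequence $y_n$ whose type is a local model $(\Gamma,y,D)$, every vague limit point $\nu$ of $\nu_{n,y_n,\rho_n}$ has the form $p(y)g\mathbf 1_D\,dt$ with
\[
\lambda\,p(y)\int_DI(g)\,dt\le\beta_\Gamma .
\]
\end{lemma}

\begin{proof}
Let $Z_n$ be the set of points of $n^{-1/d}\mathbb Z^d$ within distance $\ell_n\log n$ of $\Gamma$. It has at most $n^{\beta_\Gamma+o(1)}$ elements. Fix $\varphi\in C_c(\R^d)$ and $\eps>0$. By \eqref{eq:laplace}, Markov's inequality and a union bound, with probability at least $1-n^{-\eps+o(1)}$ all $z\in Z_n$ satisfy
\[
n\rho_n^d\Bigl(\nu_{n,z,\rho_n}(\varphi)-\int(e^{\varphi(t)}-1)\,p(z+\rho_nt)\,dt\Bigr)\le(\beta_\Gamma+\eps)\log n .
\]
Almost surely this holds eventually along $(n_j)$, for each face, each rational $\eps$, and each $\varphi$ in a countable family. We choose the family to be uniformly dense in $C_c(B_L)$ for every integer $L$.

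Given $n$, let $n'$ be the largest $n_j\le n$. Some $z\in Z_{n'}$ has $|z-y_n|=O(n^{-1/d})=o(\ell_n)$. Apply the inequality at $(n',z)$ and pass to the limit, using Lemma \ref{lem:count}(b). This gives
\begin{equation}\label{eq:dual}
\nu(\varphi)-p(y)\int_D(e^\varphi-1)\,dt\le\beta_\Gamma/\lambda .
\end{equation}
By density, \eqref{eq:dual} holds for all $\varphi\in C_c(\R^d)$. By Lusin's theorem for the measure $\nu+dt$, it extends to bounded Borel functions of bounded support.

Let $E$ be a bounded Borel set with $|E\cap D|=0$. Taking $\varphi=L\mathbf 1_E$ and $L\to\infty$ gives $\nu(E)=0$. Thus $\nu=p(y)g\mathbf 1_D\,dt$ for some $g\ge0$. Now take
\[
\varphi=\mathbf 1_{D\cap B_L}\max\{-L,\min\{L,\log g\}\}.
\]
On $D$, the function $g\varphi-e^\varphi+1$ is nonnegative and increases to $I(g)$ as $L\to\infty$. Monotone convergence in \eqref{eq:dual} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
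\emph{The scale.} We first check that Penrose's limit $nh_n^d/\log n\to\kappa$ holds almost surely under our hypotheses.

Let $\lambda>\kappa$, and suppose that $h_n\ge\rho_n$ infinitely often. Then there are empty balls $B(y_n,\rho_n)$ with $y_n\in\Omega$. By (G1) and Lemma \ref{lem:count}(b), along a subsequence $y_n$ has a type and $\nu_{n,y_n,\rho_n}$ has a vague limit. This limit vanishes on $B_1$. Since $D\supset T_\Gamma(y)$, Lemma \ref{lem:entropy} gives $\lambda p(y)|T_\Gamma(y)\cap B_1|\le\beta_\Gamma$. This contradicts $\lambda>\kappa$.

Let $\lambda<\kappa$, and choose $\Gamma$ and $y$ attaining $\kappa$. By (G2) with $D=T_\Gamma(y)$, there are $n^{\beta_\Gamma-o(1)}$ disjoint balls of radius $\rho_n$ centered in $\Omega$, each empty with probability $n^{-\lambda p(y)|D\cap B_1|+o(1)}$. Lemma \ref{lem:holes} gives $P(h_n<\rho_n)\le e^{-n^c}$ for some $c>0$. The claimed limit follows.

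By Theorem \ref{thm:fill}, we may from now on take $\lambda=\kappa$ and $\rho_n=r_n$.

\emph{Upper bound.} Let $y_n$ maximize $|e_n|$ on $\Omega$. Every subsequence has a further subsequence along which $y_n$ has a type $(\Gamma,y,D)$ and $\nu_{n,y_n,r_n}$ converges vaguely. By Lemmas \ref{lem:count}(b) and \ref{lem:entropy}, along it
\[
M(\nu_{n,y_n})\to p(y)M(g\,dt)
\]
for a profile $g$ that satisfies the constraint in \eqref{eq:exact}. As noted after the theorem, $G_{g\,dt}$ is invertible. So \eqref{eq:unif} gives $h_n^{m-k}e_n(y_n)\to\Delta(g\,dt,f_y)$. Thus the upper limit is at most the supremum in \eqref{eq:exact}.

\emph{Lower bound.} Fix a local model and a profile $g$ that satisfy the constraint. Take $Y_n$ from (G2) with $L=2s$.

If $\beta_\Gamma>0$, put $g_\eps=(1-\eps)g+\eps\mathbf 1_{D\cap B_s}$ for $0<\eps<1$. By convexity, $\kappa p(y)H_D(g_\eps)<\beta_\Gamma$. Lemma \ref{lem:realize} and \eqref{eq:unif} show that the lower limit is almost surely at least $|\Delta(g_\eps\,dt,f_y)|$. This tends to $|\Delta(g\,dt,f_y)|$ as $\eps\to0$.

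If $\beta_\Gamma=0$, the constraint forces $g=\mathbf 1_{D\cap B_s}$. For $y_n\in Y_n$, Lemma \ref{lem:entropy} forces every vague limit point to be $p(y)\mathbf 1_D\,dt$. The same lower bound follows.

Finally, apply this to a sequence of models and profiles that approaches the supremum.
\end{proof}

\section{Proof of Theorem \ref{thm:point}}\label{sec:point}

In both parts we must account for the dependence of $h_n$ on the sample. For (i) we prove a bound that is uniform in the bandwidth. For (ii) we show that $h_n$ is determined, with high probability, by points far from $\hat x$.

\begin{proof}[Proof of (i)]
Let $c_1^d=|\Omega|/(2\omega)$. Lemma \ref{lem:holes} gives $P(h_n<c_1\ell_n)\le\exp(-n^{1/3})$. For fixed $\bar h>0$, cover $\Omega$ by finitely many balls of radius $\bar h/2$ centered in $\Omega$. Each has positive probability, so $P(h_n>\bar h)$ decays exponentially.

Fix $\eta\in(0,1)$. Let $\varphi$ be $\mathbf 1_{B_{2s}}$ or one of the integrands of $M$. Since $\hat x$ is a Lebesgue point, we can choose $\bar h$ so small that, for all $h\le\bar h$,
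\[
\Bigl|\E\,\nu_{n,\hat x,h}(\varphi)-p(\hat x)\int\varphi\,dt\Bigr|\le\eta,\qquad \PP(B(\hat x,2sh))\le Ch^d .
\]
Bernstein's inequality then gives, for some $c_2>0$,
\[
P\Bigl(\Bigl|\nu_{n,\hat x,h}(\varphi)-p(\hat x)\int\varphi\,dt\Bigr|>2\eta\Bigr)\le2e^{-c_2nh^d}.
\]
Sum this over the values $h=c_1\ell_n(1+\delta)^j\le\bar h$, $j\ge0$. For fixed $\delta>0$, the sum is $O(n^{-c_3})$ with $c_3>0$.

Outside these events, $\nu_{n,\hat x,h}(B_{2s})\le p(\hat x)|B_{2s}|+2$ at each of these values. If $\delta$ is small, uniform continuity shows that each coordinate of $M(\nu_{n,\hat x,h})$ varies by at most $\eta$ between consecutive values. Hence, with probability at least $1-n^{-c}$,
\[
h_n\le\bar h,\qquad \nu_{n,\hat x}(B_s)\le C,\qquad |M(\nu_{n,\hat x})-p(\hat x)M(dt)|\le C\eta,
\]
where $C$ does not depend on $\eta$. Recall that $\Delta(dt,F)=b_F$. For small $\eta$ and $\bar h$, Lemma \ref{lem:reduce} and the continuity of $\Delta$ give the claim.
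\end{proof}

\begin{proof}[Proof of (ii)]
Put $U=B(\hat x,2sr_n)$ and $U'=B(\hat x,(2s+2)r_n)\subset\Omega$. Let $\tilde h$ be
\[
\sup_{y\in\Omega\setminus U'}\dist(y,X_n\setminus U),\quad\text{truncated to }[r_n/2,2r_n].
\]
With probability tending to $1$, we have $r_n/2<h_n<2r_n$, and every point of $U'$ is within $r_n/2$ of $X_n$. The latter holds because $U'$ is covered by boundedly many balls of radius $r_n/4$ centered in $U'$, each empty with probability $o(1)$. On this event $h_n$ is attained outside $U'$. Also, no point of $\Omega\setminus U'$ has its nearest sample point in $U$. Thus $P(h_n=\tilde h)\to1$.

Condition on the set of indices $i\le n$ with $x_i\in U$ and on the remaining sample points. This fixes $\tilde h$ and the number $N$ of points in $U$. These $N$ points are i.i.d.\ with law $\PP(\cdot\mid U)$. Moreover,
\[
\frac{N}{n\PP(U)}=1+O_P\bigl((\log n)^{-1/2}\bigr).
\]
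Put $\nu=\nu_{n,\hat x,\tilde h}$. For bounded $\varphi$ vanishing outside $B_s$, the conditional mean of $\nu(\varphi)$ is
\[
\frac{N}{n\PP(U)}\int\varphi(t)\,p(\hat x+\tilde ht)\,dt .
\]
The conditional variance is at most $N\|\varphi\|_\infty^2/(n\tilde h^d)^2=O_P(1/\log n)$. By the H\"older condition on $p$, we obtain $\nu(B_s)=O_P(1)$ and
\[
M(\nu)=p(\hat x)M(dt)+O_P\bigl((\log n)^{-1/2}\bigr).
\]
Apply Lemma \ref{lem:reduce}, using the H\"older condition on $f$, and apply Lemma \ref{lem:linear} to $\nu/p(\hat x)$. This gives
\[
h_n^{m-k}e_n(\hat x)=b_F+\frac{\nu(\chi_F)}{p(\hat x)}+O_P(1/\log n).
\]

Since $\int\chi_F\,dt=0$, the conditional mean of $(n\tilde h^d)^{1/2}\nu(\chi_F)$ tends to $0$ in probability. Its conditional variance is
\[
\frac{N}{n\PP(U)}\int\chi_F(t)^2\,p(\hat x+\tilde ht)\,dt+o_P(1),
\]
which tends to $p(\hat x)\int\chi_F^2\,dt$ in probability. Conditionally, it is a sum of independent terms bounded by $C(\log n)^{-1/2}$. Lindeberg's theorem, applied conditionally, gives the stated limit. Positivity of the variance is part of Lemma \ref{lem:linear}.
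\end{proof}

\section{Proof of Theorem \ref{thm:taper}}\label{sec:taper}

As in \cite{KNS}, we use the first scale at which the cone at $x$ is well filled. Here this scale enters only the analysis, and the method does not need to know it.

\begin{proof}
The taper is smooth and positive, so $\widetilde S_nf$ is defined and $C^k$ wherever $S_nf$ is defined. Fix $x\in\Omega$ and put
\[
\varrho=n^{-1/d},\qquad t_i=(x_i-x)/\varrho,\qquad w(t)=\Phi(\varrho t/h_n)(1+|t|^2)^{-k-d}.
\]
Define also
\[
\mu=\lambda_{\min}\Bigl(\sum_{i\le n}w(t_i)v(t_i)v(t_i)^\top\Bigr),\qquad Z=\sum_{i\le n}(1+|t_i|)^{-2d-1}.
\]
On $\En$ we have $h_n\ge\varrho$, so $|\partial^\gamma w(t)|\le C(1+|t|)^{-2k-2d}$ for $|\gamma|\le k$.

Repeat the proof of Lemma \ref{lem:reduce} at scale $\varrho$, with weight $w$ and measure $\sum_i\delta_{t_i}$. If $|f|_{C^k(\R^d)}\le1$, the rescaled Taylor remainder satisfies $|F(t)|\le C|t|^k$. The derivatives at $0$ of both integrals in \eqref{eq:Snu} are then at most $CZ$. Hence
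\[
|\partial^\alpha\widetilde S_nf(x)-\partial^\alpha f(x)|\le C\varrho^{k-|\alpha|}(1+Z/\mu)^{k+1}.
\]
By \eqref{eq:laplace}, $\E e^Z\le\exp\bigl(2p_+\int(1+|t|)^{-2d-1}dt\bigr)$. By Cauchy--Schwarz, it remains to bound all moments of $\mathbf 1_{\En}/\mu$ uniformly in $n$ and $x$.

In the cone with apex $0$, angle $\theta$ and radius $1$, choose small closed balls around a finite $\Pi$-unisolvent set. If they are small enough, then $\sum_j\pi(\xi_j)^2\ge c\|\pi\|^2$ for all $\pi\in\Pi$ whenever one point $\xi_j$ is taken from each ball. After decreasing $c$, this also holds for every rotation of the configuration.

Let $1\le L\le L_n:=r_n/(s\varrho)$. Dilate the balls by $L\varrho$ and place them in the cone at $x$. They all meet $X_n$, except with probability at most $Ce^{-cL^d}$. Suppose they do, and that $\En$ holds. Then $L\varrho\le h_n$, and $\Phi$ is bounded below on $\overline{B_1}$. Since $\|\pi(L\,\cdot)\|\ge\|\pi\|$, we get $\mu\ge c'L^{-2k-2d}$.

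On $\En$, the taper is at least a constant times $L_n^{-2k-2d}$ throughout the window. So the Gram bound in $\En$ always gives $\mu\ge c'L_n^{-2k-2d}$, after decreasing $c'$. Therefore
\[
P\bigl(\En\cap\{\mu<c'L^{-2k-2d}\}\bigr)\le Ce^{-cL^d}\qquad\text{for all }L\ge1,
\]
which bounds the required moments.
\end{proof}

\section{Conclusion}

On an i.i.d.\ sample, unmodified MLS is globally smooth and has uniform error of exact order $h_n^{k-m}$ once its window exceeds the fill distance by any fixed factor greater than one. The uniform error is governed by rare windows, and on regular domains its constant is the value of an entropy problem. At a typical point, derivatives are more accurate than this uniform rate suggests.

Two questions are left open. We have not determined the error when $s=s_n$ decreases to $1$. Nor do we claim that the exponent $c_0(s^d-1)$ in the failure probability is optimal.

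\appendix

\section{Failure of the threshold for deterministic samples}\label{app:det}

Let $\Omega=[0,1]^d$ and $s<2k-1$. Divide $\Omega$ into equal boxes, with $N$ divisions in the first coordinate and $JN$ in each of the others. The centers have fill distance
\[
h=\frac1{2N}\sqrt{1+(d-1)/J^2}
\]
and mutual distances at least $1/(JN)$. For fixed $J$ they are quasi-uniform as $N\to\infty$.

Choose $J$ so that $sh\le(2k-1)/(2N)$. All centers in $B(0,sh)$ then lie on the $k-1$ hyperplanes where the first coordinate equals $(2j-1)/(2N)$, $1\le j\le k-1$. A nonzero element of $\Pi$ vanishes on these hyperplanes. So MLS is undefined at the origin for every $N$.

\section{Verification of (G1) and (G2)}\label{app:geom}

Since $p$ is continuous on $\Omega$, it suffices to check local convergence in measure of the sets $(\Omega-y_n)/\rho_n$.

\emph{$C^1$ domains.} If $y_n'\in\partial\Omega$ and $y_n'\to y$, the local graph representation gives $(\Omega-y_n')/\rho_n\to T_{\partial\Omega}(y)$.

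For (G1), let $y_n'$ be a boundary point nearest to $y_n$. Along a subsequence, $y_n\to y$, and $(y_n-y_n')/\rho_n$ either tends to infinity or converges to some $z\in T_{\partial\Omega}(y)$. The type is $(\Omega,y,\R^d)$ in the first case and $(\partial\Omega,y,T_{\partial\Omega}(y)-z)$ in the second.

For (G2) with $\Gamma=\partial\Omega$, we may take $z$ to be a nonnegative multiple of the inner normal at $y$. Use the points $y'+\rho_nz$, where $y'$ runs through a maximal $L\rho_n$-separated subset of $\partial\Omega\cap B(y,1/\log n)$. For $\Gamma=\Omega$, the cone at $y$ contains a ball of radius $\asymp1/\log n$ within distance $O(1/\log n)$ of $y$. Use a maximal $L\rho_n$-separated subset of the concentric ball of half the radius.

\emph{Convex polytopes.} Write $\Omega=\bigcap_i\{l_i\ge0\}$ with finitely many affine functions $l_i$. The cone $T_\Gamma$ is cut out by the linear parts of those $l_i$ that vanish on $\Gamma$. Let $\partial\Gamma$ be the relative boundary of $\Gamma$. Every other $l_i$ satisfies
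\[
l_i(y')\ge c\min\{1,\dist(y',\partial\Gamma)\}\qquad\text{for }y'\in\Gamma .
\]
Hence, if $y_n'\in\Gamma$ and $\dist(y_n',\partial\Gamma)/\rho_n\to\infty$, then $(\Omega-y_n')/\rho_n$ eventually agrees with $T_\Gamma$ on each fixed ball.

For (G1), pass to a subsequence along which $y_n$ converges and $\dist(y_n,\Gamma)/\rho_n$ converges in $[0,\infty]$ for every face. Take a minimal face $\Gamma$ for which the limit is finite, and let $y_n'\in\Gamma$ be nearest to $y_n$. By minimality, the preceding observation applies. Along a further subsequence, $(y_n-y_n')/\rho_n\to z\in T_\Gamma$.

For (G2), convexity provides a relative ball in $\Gamma$ of radius $\asymp1/\log n$ within distance $O(1/\log n)$ of $y$. Use the points $y'+\rho_nz$, where $y'$ runs through a maximal $L\rho_n$-separated subset of the concentric relative ball of half the radius.

In all cases the number of points is of order $(\rho_n\log n)^{-\dim\Gamma}=n^{\beta_\Gamma-o(1)}$.

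\end{document}
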